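# Weighted Stochastic Matching via Local Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

In local sparsification, each request keeps at most $k$ of its edges without seeing the other requests, and a coordinator matches on the retained graph. Ahmadian, Cohen and Roghani introduced this model. They later showed that the expected *number* of matches can be preserved up to a factor $1-O(k^{-1/2})$, and that this exponent is optimal. We prove that the same rate holds for *every edge at once*. For any benchmark matching rule, the VarOpt sparsifier supports a random matching that uses each edge with $1-6/\sqrt k$ times its benchmark probability. Consequently, $O(\epsilon^{-2})$ edges per request preserve a $1-\epsilon$ fraction of the expected maximum weight, for arbitrary nonnegative weights and with no logarithmic factors.

The same guarantee can be obtained from $O(\epsilon^{-3})$ simulations per request. It also extends to requests that are arbitrarily correlated within batches of size $d$, at a cost linear in $d$. Finally, for an arbitrary solution of the expected instance LP, we show that the penalty for heavy edges is asymptotically a $1/e$ fraction of their value, which is best possible.

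## 1 Introduction

Bipartite matching under uncertain demand is a basic model of resource allocation. The resources are known in advance, and each request reveals which of them it can use. When requests must be assigned on arrival, a constant fraction of the optimum is lost in the worst case, even if the demand distribution is known [12, 13, 14].

Ahmadian, Cohen and Roghani [1] studied what happens when the scarce quantity is communication. Their model has two stages:

1. **Local selection.** Each request chooses at most $k$ compatible resources, knowing only its own type and the demand distribution.
2. **Global matching.** A coordinator optimizes over the graph $G_S$ of selected edges.

Their rule samples edges by VarOpt, guided by a fractional plan. Suppose the plan has value $Z$ and places a fraction $\eta$ of it on *heavy* edges, those of value above $1/k$. Their main theorem gives an expected matching size of at least

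$$
Z\left(1-\min\left\{\tfrac12\sqrt{\eta+\tfrac{1-\eta}{k}},\;e^{-\eta}\Big(\eta+\tfrac12\sqrt{\tfrac{1-\eta}{k}}\Big)\right\}\right)-1. \tag{1}
$$

This is near-optimal only when $\eta$ is small. In the strongest subsequent result we know of, the same authors [2] removed this restriction for plans that are the marginals of an actual matching rule. They proved a ratio of $1-\sqrt{3/k}$ for independent requests, and showed that every local rule loses a $k^{-1/2-o(1)}$ fraction on some instance.

Both guarantees count matches. In applications, matches differ in fare, distance or priority. A bound on the count does not say which matches are lost. They could carry almost all the value, or all belong to one class of users.

We show that the loss can be shared evenly among all edges. Our results are the following.

- **Every edge, and hence every weight function.** The rule of [1] preserves all marginals of any benchmark up to a factor $1-6/\sqrt k$ (Theorem 3.2(a)). With correlated batches of size $d$, the factor is $1-6\sqrt{d/k}$.
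- **The optimal heavy-edge penalty.** For an arbitrary feasible plan we obtain $(1-10/\sqrt k)(1-\eta/e)Z$, also with weights (Theorem 3.2(b)). For each fixed $0<\eta<1$ this exceeds (1) once $k$ is large.
- **Simulation in place of exact marginals.** Keeping the first $k$ distinct partners seen in $m$ simulations loses only $O(k^{-1/2}+m^{-1/3})$ on every edge (Theorem 3.6).

By the lower bounds of [2], the exponents $1/2$ and $1/3$ are optimal. Weighted matching thus has the same worst-case exponents as unweighted matching. We have not optimized constants, and those of [1, 2] in front of $k^{-1/2}$ are smaller in the unweighted cases they cover.

### 1.1 Technical Overview

The analyses in [1, 2] build a fractional matching in $G_S$ and bound the total mass lost when it is fitted to the capacities. With weights, that mass may be the most valuable part. Treating weight classes separately does not help directly, because the resulting matchings compete for vertices. We use a dual interpolation instead.

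The plan splits into a part that a matching on $G_S$ can realize and a thinly spread remainder. We first treat the remainder as a *virtual flow*, which earns its full weight but uses capacity only in expectation. We then raise the virtual flow continuously from zero and show that the optimal value hardly grows.

The rate of growth is controlled by vertex prices. An edge contributes its *surplus*, which is its weight minus the prices of its endpoints. To bound the flow on edges of surplus above $\theta$, we subtract the prices and a further $\theta$ from every weight, and take an optimal matching $M_\theta$. No realized edge of surplus above $\theta$ has both endpoints unmatched in $M_\theta$. A covariance argument then bounds the flow on these edges in terms of $\mathbb E|M_\theta|$. Since $\int_0^\infty\mathbb E|M_\theta|\,d\theta$ is at most the weighted optimum, all weight scales are handled together.

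The covariance bound is strongest when both endpoints are often unmatched, so the order in which the flow is raised matters. We give a three-phase schedule whose total cost is $O(k^{-1/2})$.

### 1.2 Related Work

**Local Sparsification.** The model and the VarOpt rule are from [1]. From [2] we take three devices: splitting the marginals at the sampling threshold, regarding the selected set as part of a request's type, and measuring spread relative to a request's remaining capacity. That paper also proves the $k^{-1/2}+m^{-1/3}$ simulation bound for cardinality.

**Stochastic Matching with Few Queries.** In a related model, edges are realized independently and a sparse subgraph is fixed beforehand [5]. Near-optimal weighted sparsifiers for that model are given in [4, 9]. The analysis in [9] also preserves edge marginals, through a local algorithm whose parameters grow rapidly with $1/\epsilon$. These results rely on independent edges, whereas here one type determines all the edges of a request.

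**Stability and Covariance.** Behnezhad [3] combined random perturbations, calibrated vertex offsets and the stability of optimal matchings to bound the total covariance of the matched vertices. A version that tracks the direction of each change appears in [2]. Our Lemmas B.1 and B.2 adapt these ideas, using a standard hybrid expansion of the covariance [6]. The new steps are the interpolation, the integration over surplus levels, and the schedule.

## 2 Problem Definition and the Global Benchmark

### 2.1 The Stochastic Environment

There are $n$ requests and a finite set $V$ of resources. Each request has a random type from a finite set. We include the request's index in its type, so each type $u$ belongs to one request. Type $u$ occurs with probability $p_u>0$ and has compatible set $\Gamma(u)\subseteq V$. The types determine the realized bipartite graph $G$.

The requests are divided into fixed **batches** of size at most $d$. Different batches are independent, and the joint distribution within a batch is arbitrary. The case $d=1$ is the model of [2], which contains the i.i.d. model of [1].

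A **local rule** with budget $k$ lets a request of type $u$ choose $S\subseteq\Gamma(u)$ with $|S|\le k$, using private randomness. The chosen edges form $G_S$.

### 2.2 Feasible and Achievable Plans

A **plan** is a nonnegative vector $x=(x_{uv})$ indexed by the pairs with $v\in\Gamma(u)$. For weights $w_{uv}\ge0$, its loads and value are

$$
x(u)=\sum_v x_{uv},\qquad x(v)=\sum_u p_ux_{uv},\qquad Z_w(x)=\sum_{u,v}p_uw_{uv}x_{uv}.
$$

Weights may depend on the type, so random weights are covered. We write $\nu_w$ for the maximum weight of a matching.

**Definition 2.1 (Feasible and Achievable Plans).** A plan is *feasible* if all its loads are at most $1$. It is *achievable* if some random matching of $G$ satisfies

$$
\Pr[\text{request } i \text{ is matched to }v\mid i\text{ has type }u]=x_{uv}\qquad\text{for all }u,v.
$$

It is *achievable on $G_S$* if this matching, which may also depend on the selected sets, can be taken inside $G_S$.

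The feasible plans are the solutions of the Expected Instance LP of [1]. Every achievable plan is feasible. The following facts are standard (for the second, see [11]) and are proved in Appendix A.

**Proposition 2.2 (Achievability).**

1. A plan below an achievable plan is achievable. A plan $x$ is achievable if and only if $Z_w(x)\le\mathbb E[\nu_w(G)]$ for all $w\ge0$.
2. If $d=1$ and $x$ is feasible, then $(1-1/e)x$ is achievable.

## 3 Algorithmic Framework: From Edge Marginals to Local Choices

### 3.1 Selection by VarOpt

**Definition 3.1 (The Rule $\Phi_{k,x}$ [1]).** Let $x$ be feasible, and consider a request of type $u$. If at most $k$ of the values $x_{uv}$ are positive, keep those edges and put $c_u=0$. Otherwise choose $c_u>0$ with $\sum_v\min\{1,x_{uv}/c_u\}=k$. Then use VarOpt [7] to draw exactly $k$ resources with inclusion probabilities $\min\{1,x_{uv}/c_u\}$.

For the selected set $S$, define the adjusted values

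$$
y_v=(x_{uv}-c_u)_++c_u\mathbf 1[v\in S].
$$

These equal $\max\{x_{uv},c_u\}$ on $S$ and vanish elsewhere. Since $kc_u=\sum_v\min\{x_{uv},c_u\}$, we have

$$
\mathbb E[y_v]=x_{uv},\qquad \sum_vy_v=x(u)\le1,\qquad c_u\le1/k. \tag{2}
$$

### 3.2 Sparsifier Quality: An Edge-by-Edge Guarantee

Write $x=x^H+x^L$, where $x^H$ keeps the entries above $1/k$ and $x^L$ keeps the rest. Throughout, a guarantee with a negative factor is read as vacuous. Our main result is proved in Appendix B.

**Theorem 3.2 (Edge-by-Edge Approximation Guarantee).** Let $G_S$ be produced by $\Phi_{k,x}$.

**(a)** If $x$ is achievable, then $(1-6\sqrt{d/k})\,x$ is achievable on $G_S$. In particular, for every $w\ge0$,

$$
\mathbb E[\nu_w(G_S)]\ge\big(1-6\sqrt{d/k}\big)\,Z_w(x).
$$

**(b)** If $d=1$ and $x$ is feasible, then $(1-10/\sqrt k)(x-x^H/e)$ is achievable on $G_S$. In particular, for every $w\ge0$,

$$
\mathbb E[\nu_w(G_S)]\ge\big(1-10/\sqrt k\big)\big(Z_w(x)-Z_w(x^H)/e\big).
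$$

**Corollary 3.3 (Near-Optimal Weighted Sparsification).** For every instance, every $w\ge0$ and every $\epsilon>0$, some local rule with budget $\lceil36d/\epsilon^2\rceil$ satisfies

$$
\mathbb E[\nu_w(G_S)]\ge(1-\epsilon)\,\mathbb E[\nu_w(G)].
$$

*Proof.* Apply part (a) to the marginals of a maximum-weight matching of $G$. ∎

In the corollary, the coordinator only has to compute a maximum-weight matching of $G_S$. Both parts of the theorem follow from a statement that does not involve sampling: a spread plan can be added to an achievable one at almost no cost.

**Theorem 3.4 (Completion by a Spread Plan).** Let $0<\epsilon\le1/6$. Let $g$ be achievable, and let $z$ be a plan such that $g+z$ is feasible and

$$
d\,z_{uv}\le\epsilon^2\big(1-g(u)+\epsilon\big)\qquad\text{for all }u,v. \tag{3}
$$

Then $(1-6\epsilon)(g+z)$ is achievable.

### 3.3 Tightness

For all large $k$, there are i.i.d. instances with unit weights on which every local rule loses a fraction $k^{-1/2}\exp(-O((\log\log k)^2))$ of the expected optimum [2, Theorem 4.1]. Together with Corollary 3.3, this shows that the optimal budget for weighted matching with independent requests is $\epsilon^{-2+o(1)}$. Two simple examples address the other parameters.

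**Claim 3.5 (Heavy Edges and Batches).**

1. In Theorem 3.2(b), neither the coefficient $1/e$ nor the order $k^{-1/2}$ can be improved.
2. For even $d$, there is an unweighted instance on which every local rule preserves at most a $1/2+k/d$ fraction of the expected optimum.

*Proof.* For the first part, let $k\ge2$ and take $n$ i.i.d. requests. There are $\eta n$ compatibility sets of size $1$, each of probability $1/n$ and with plan value $1$. There are also $(1-\eta)n/k$ sets of size $k$, each of probability $k/n$ and with plan values $1/k$. All the sets are disjoint. The plan has value $n$ and heavy value $\eta n$. By Poisson convergence, the expected maximum matching of the *full* graph, divided by $n$, tends to

$$
1-\frac\eta e-(1-\eta)\frac{e^{-k}k^k}{k!},
$$

and $e^{-k}k^k/k!\sim(2\pi k)^{-1/2}$.

The second part uses a hidden partner, in the style of [10]. Take one batch of $d=2r$ requests, $2r$ resources, and a uniformly random bijection between them. Each of the first $r$ requests is adjacent only to its image. Each other request is adjacent to its image and to the images of the first $r$. The graph has a perfect matching. Given the neighborhood of a request in the second group, its image is uniform in that neighborhood, so it is kept with probability at most $k/(r+1)$. The expected maximum matching of $G_S$ is therefore at most $r+rk/(r+1)$. ∎

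### 3.4 Selection by Simulation

Exact marginals may be hard to compute, but they are not needed. Fix a benchmark matching rule with marginals $x$. A request draws $m$ independent realizations of the instance conditioned on its own type, and runs the benchmark on each. It keeps the first $k$ distinct partners it receives, or all of them if there are fewer. The next theorem is proved in Appendix C.

**Theorem 3.6 (Simulation Guarantee).** Let $\epsilon=\max\{\sqrt{d/k},\,(2d/m)^{1/3}\}$. Under this rule, $(1-7\epsilon)x$ is achievable on $G_S$.

Any rule restricted to partners seen in $m$ conditional simulations of a maximum matching can lose an $m^{-1/3-o(1)}$ fraction, even for unit weights and $d=1$ [2, Theorem 4.1]. So the exponent of $m$ is also optimal for such rules.

## 4 Conclusion and Open Questions

Local sampling preserves the whole vector of edge marginals of a matching rule, at the rate previously known for its expected size. This settles the exponents of the edge budget and the simulation budget for weighted matching. It also lets every request type and every resource keep nearly all of its probability of being matched.

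Two questions remain. A subpolynomial gap separates our upper bound from the lower bound of [2], as it does without weights. Also, the dependence on $d$ and the exponent of $\epsilon$ in Corollary 3.3 are each optimal, but we have not shown that their product is necessary.

## References

[1] S. Ahmadian, E. Cohen, M. Roghani. Stochastic matching via local sparsification. NeurIPS 2026. arXiv:2605.14195.

[2] S. Ahmadian, E. Cohen, M. Roghani. Locally sparsified, globally near-optimal: Matching under independent vertex arrivals. arXiv:2609.27161, 2026.

[3] S. Behnezhad. Stochastic matching with polynomial degree. arXiv:2611.03367, 2026.

[4] S. Behnezhad, M. Derakhshan. Stochastic weighted matching: $(1-\epsilon)$ approximation. FOCS 2020.

[5] S. Behnezhad, M. Derakhshan, M. Hajiaghayi. Stochastic matching with few queries: $(1-\epsilon)$ approximation. STOC 2020.

[6] S. Chatterjee. A new method of normal approximation. *Annals of Probability* 36(4), 2008.

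[7] E. Cohen, N. Duffield, H. Kaplan, C. Lund, M. Thorup. Efficient stream sampling for variance-optimal estimation of subset sums. *SIAM Journal on Computing* 40(5), 2011.

[8] E. Cohen, H. Kaplan. Tighter estimation using bottom-$k$ sketches. VLDB 2008.

[9] M. Derakhshan, A. Ghasemi, T. Yu. Settling the query complexity of weighted stochastic matching. arXiv:2612.26918, 2026.

[10] S. Dobzinski, N. Nisan, S. Oren. Economic efficiency requires interaction. STOC 2014.

[11] U. Feige, J. Vondrák. Approximation algorithms for allocation problems: Improving the factor of $1-1/e$. FOCS 2006.

[12] J. Feldman, A. Mehta, V. Mirrokni, S. Muthukrishnan. Online stochastic matching: Beating $1-1/e$. FOCS 2009.

[13] R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC 1990.

[14] V. Manshadi, S. Oveis Gharan, A. Saberi. Online stochastic matching: Online actions based on offline statistics. *Mathematics of Operations Research* 37(4), 2012.

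## Appendix A: Proof of Proposition 2.2

**Part 1.** The achievable plans form the convex hull $P$ of the marginals of finitely many deterministic rules. Discarding matched edges with suitable probabilities shows that $P$ is closed downward. For $w\ge0$, the maximum of $Z_w$ over $P$ is $\mathbb E[\nu_w(G)]$, which gives one direction.

If a plan $x$ lies outside $P$, some real vector $w$ satisfies $Z_w(x)>\max_PZ_w$. Replace $w$ by its positive part. This does not decrease the left side, and by downward closure it does not change the right side.

**Part 2.** Let each request, given its type $u$, independently propose to at most one resource, choosing $v$ with probability $x_{uv}$. Given $w\ge0$, each resource accepts its proposal of largest weight.

Let $\Lambda\le1$ be the expected number of proposals to $v$ of weight above $\theta$. By independence, at least one is made with probability at least $1-e^{-\Lambda}\ge(1-1/e)\Lambda$. Integrating over $\theta$ and summing over $v$ gives $\mathbb E[\nu_w(G)]\ge(1-1/e)Z_w(x)$. Now apply Part 1. ∎

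## Appendix B: Proof of Theorem 3.2

Sections B.1–B.4 prove Theorem 3.4. Section B.5 applies it to the sparsifier.

### B.1 Unmatched Endpoints in an Optimal Matching

In this subsection weights may be negative, and the empty matching is allowed. Weights are *generic* if distinct matchings have distinct total weights.

**Lemma B.1 (Stability).** Let $M$ be the optimal matching of a bipartite graph with generic weights.

1. Subtract $\theta\ge0$ from every weight, and suppose the result is generic. Every vertex matched in the new optimum is matched in $M$.
2. Delete a set $J$ of requests, and let $M'$ be the new optimum.
   - The requests unmatched in $M$ include all the remaining requests unmatched in $M'$, and at most $|J|$ others.
   - The resources unmatched in $M'$ include all those unmatched in $M$. The number of others is at most the number of requests of $J$ matched in $M$.

*Proof.* Each component of the symmetric difference of two matchings can be exchanged in either matching.

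For Part 1, on each component the edges of $M$ are strictly better before the subtraction and strictly worse after it. So the component has more edges in $M$ than in the new optimum. It is therefore a path with both end edges in $M$, and $M$ covers all its vertices.

For Part 2, exchanging a component of $M\triangle M'$ that avoids $J$ would improve $M$ or $M'$. Hence every component is a path that starts at a request of $J$ with an edge of $M$. A path of odd length ends at a resource matched only in $M$. A path of even length ends at a request matched only in $M'$. There is one path for each request of $J$ matched in $M$, and no other vertex outside $J$ changes status. Counting the endpoints, together with the unmatched requests of $J$, gives both assertions. ∎

Fix $\zeta>0$. For each request $i$ and resource $v$, draw $\xi_{iv}$ uniformly from $[0,\zeta]$, independently of everything else.

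**Lemma B.2 (Unmatched Endpoints).** Fix real numbers $\omega_{uv}$. When request $i$ has type $u$, give its edge to $v$ the weight $\omega_{uv}+\xi_{iv}$. Let $M$ be the optimal matching, and put

$$
a_u=\Pr[i\text{ is unmatched}\mid i\text{ has type }u],\qquad b_v=\Pr[v\text{ is unmatched}].
$$

Then

$$
\sum_{(u,v):\,\omega_{uv}>0}p_ua_ub_v\le d\,\mathbb E|M|.
$$

*Proof.* The weights are almost surely generic. Let $X=(X_1,\dots,X_K)$ list the types and perturbations batch by batch, so the $X_j$ are independent. A subscript $-j$ denotes deletion of batch $j$.

Let $B_v(X)$ indicate that $v$ is unmatched. Let $N_v(X)$ count the unmatched requests whose type $u$ has $v\in\Gamma(u)$ and $\omega_{uv}>0$. The sum in the lemma equals $\sum_v\mathbb E[N_v]\,\mathbb E[B_v]$. Optimality gives $N_v(X)B_v(X)=0$.

Take an independent copy $X'$, and let $X^j=(X'_1,\dots,X'_j,X_{j+1},\dots,X_K)$. Put $\Delta_{jv}=B_v(X^j)-B_v(X^{j-1})$. Telescoping gives

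$$
\mathbb E[N_v]\,\mathbb E[B_v]=\sum_j\mathbb E\big[N_v(X)\Delta_{jv}\big].
$$

Exchanging $X_j$ with $X'_j$ preserves the joint law, fixes $N_v(X_{-j})$ and negates $\Delta_{jv}$. Hence $\mathbb E[N_v(X_{-j})\Delta_{jv}]=0$.

Put $D_{jv}=B_v(X^{j-1}_{-j})-B_v(X^{j-1})$. Since $X^j_{-j}=X^{j-1}_{-j}$, Lemma B.1(2) gives

$$
0\le N_v(X)-N_v(X_{-j})\le d,\qquad \Delta_{jv}\le D_{jv},\qquad D_{jv}\ge0.
$$

Therefore $\mathbb E[N_v(X)\Delta_{jv}]\le d\,\mathbb E[D_{jv}]$. By the same lemma, $\sum_vD_{jv}$ is at most the number of matched requests of batch $j$ under $X^{j-1}$. As $X^{j-1}$ has the law of $X$, summing over $v$ and $j$ proves the claim. ∎

### B.2 Virtual Flows and Prices

Fix $g,z,\epsilon$ as in Theorem 3.4, and fix weights $w\ge0$. By Proposition 2.2, it suffices to prove

$$
\mathbb E[\nu_w(G)]\ge(1-6\epsilon)Z_w(g+z). \tag{4}
$$

**Normalization.** We may assume that $z(u)=1-g(u)$ for every $u$. To arrange this, give each type $\lceil d/\epsilon^2\rceil$ new private resources with edges of weight zero, and divide its missing mass equally among them. The hypotheses still hold, and neither side of (4) changes.

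Put $\bar z=(1-\epsilon)z$ and $\ell_u=\epsilon+\bar z(u)$. Then

$$
\ell_u\le1,\qquad \epsilon+\bar z(v)\le1,\qquad d\,\bar z_{uv}\le\epsilon^2\ell_u. \tag{5}
$$

**The potential.** For prices $q=((\alpha_u),(\beta_v))\ge0$, define the surplus $\gamma_{uv}=w_{uv}-\alpha_u-\beta_v$. Let $F(q)$ be the expected optimum of $G$ under the weights $\gamma_{uv}+\xi_{iv}$, and let $W=F(0)$. Then

$$
0\le F(q)\le W\le\mathbb E[\nu_w(G)]+n\zeta. \tag{6}
$$

For a plan $0\le f\le\bar z$, which we call the virtual flow, define

$$
L(f,q)=F(q)+Z_w(f)+\sum_up_u\alpha_u\big(1-\epsilon-f(u)\big)+\sum_v\beta_v\big(1-\epsilon-f(v)\big),
$$

$$
\Psi(f)=\min_{q\ge0}L(f,q).
$$

By (5), the coefficients of the prices in the two sums are nonnegative. Lowering a price that exceeds $\max w+\zeta$ to that value leaves $F$ unchanged. So the minimum is attained in a fixed compact box, and $\Psi$ is Lipschitz.

**Lemma B.3 (Endpoint Values).** We have $\Psi(0)\le W$ and $\Psi(\bar z)\ge(1-\epsilon)Z_w(g+z)$.

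*Proof.* For the first bound, take $q=0$. For the second, use $F(q)\ge0$ and a random matching achieving $g$ to get

$$
F(q)\ge(1-\epsilon)F(q)\ge(1-\epsilon)\Big(Z_w(g)-\sum_up_u\alpha_ug(u)-\sum_v\beta_vg(v)\Big).
$$

Substitute this into $L(\bar z,q)$. Every price then has a nonnegative coefficient, because $g+z$ is feasible. ∎

It remains to bound the growth of $\Psi$ from $0$ to $\bar z$.

**Lemma B.4 (Rate of Growth).** Let $f_t$ be a Lipschitz, coordinatewise nondecreasing path with $0\le f_t\le\bar z$. For almost every $t$, the following hold for all $\kappa\ge0$, where $f=f_t$ and $r=\partial_tf_t$.

1. If $d\,r_{uv}\le\kappa(\epsilon+f(u))(\epsilon+f(v))$ for all $u,v$, then $\partial_t\Psi(f_t)\le\kappa W$.
2. If $d\,r_{uv}\le\kappa(\epsilon+f(u))$ and $r(v)\le\epsilon$ for all $u,v$, then $\partial_t\Psi(f_t)\le(\epsilon+\kappa)W$.

*Proof.* Take a time at which both $f_t$ and $\Psi(f_t)$ are differentiable, and let $q$ minimize $L(f,\cdot)$. The affine function $L(\cdot,q)$ lies above $\Psi$ and agrees with it at $f$. Hence

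$$
\partial_t\Psi(f_t)\le\sum_{u,v}p_ur_{uv}\gamma_{uv}\le\int_0^\infty R(\theta)\,d\theta,
\qquad R(\theta):=\sum_{\gamma_{uv}>\theta}p_ur_{uv}. \tag{7}
$$

Let $M_\theta$ be the optimal matching for the weights $\gamma_{uv}-\theta+\xi_{iv}$. Let $a_u(\theta)$ and $b_v(\theta)$ be its probabilities of leaving vertices unmatched, as in Lemma B.2. Put

$$
\mu(\theta)=\mathbb E|M_\theta|=\sum_v(1-b_v(\theta)).
$$

We use three facts.

*First, the prices leave room for the virtual flow.* The matching $M_0$ is almost surely unique. By dominated convergence, the right derivatives of $F$ in $\alpha_u$ and $\beta_v$ are $-p_u(1-a_u(0))$ and $-(1-b_v(0))$. Raising a price cannot decrease $L(f,q)$, so $a_u(0)\ge\epsilon+f(u)$ and $b_v(0)\ge\epsilon+f(v)$. Lemma B.1(1) extends this to every $\theta\ge0$:

$$
a_u(\theta)\ge\epsilon+f(u),\qquad b_v(\theta)\ge\epsilon+f(v). \tag{8}
$$

*Second, the edges of large surplus are controlled by $\mu$.* Lemma B.2 with $\omega=\gamma-\theta$ gives

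$$
\sum_{\gamma_{uv}>\theta}p_ua_u(\theta)b_v(\theta)\le d\,\mu(\theta). \tag{9}
$$

*Third, cardinality integrates to weight.* On each realization, the optimal weight is piecewise linear in $\theta$. It has slope $-|M_\theta|$ away from its breakpoints, and it vanishes for large $\theta$. Thus

$$
\int_0^\infty\mu(\theta)\,d\theta=F(q)\le W. \tag{10}
$$

In case 1, (8) and (9) give $R(\theta)\le\kappa\mu(\theta)$. In case 2, write $1=(1-b_v(\theta))+b_v(\theta)$ to obtain

$$
R(\theta)\le\sum_vr(v)\big(1-b_v(\theta)\big)+\frac\kappa d\sum_{\gamma_{uv}>\theta}p_ua_u(\theta)b_v(\theta)\le(\epsilon+\kappa)\mu(\theta).
$$

In both cases, (7) and (10) finish the proof. ∎

### B.3 A Schedule for the Virtual Flow

We first construct a small initial flow from which the loads at both ends of an edge can grow together.

**Lemma B.5 (Initial Flow).** There are numbers $\sigma_u,\sigma_v\in(0,1]$ such that the plan $f^0_{uv}=\bar z_{uv}\min\{\sigma_u,\sigma_v\}$ has the following properties.

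1. Every resource has $f^0(v)\le\epsilon$, with equality if $\sigma_v<1$.
2. For every type $u$, the edges with $\sigma_v\le\sigma_u$ carry at least half of $\bar z(u)$, and so do the edges with $\sigma_v\ge\sigma_u$. In particular, $f^0(u)\ge\sigma_u\bar z(u)/2$.

*Proof.* Run a clock $t$ from $0$ to $1$. Edge $(u,v)$ carries $t\bar z_{uv}$ until one of its endpoints freezes, and stays constant afterwards. A resource freezes when its load reaches $\epsilon$. A type with $\bar z(u)>0$ freezes as soon as its edges to frozen resources carry at least half of $\bar z(u)$. All remaining vertices freeze at time $1$.

Let $\sigma$ record the freezing times, which are positive. Property 1 and the first assertion of Property 2 hold by construction. If $\bar z(u)>0$, the edges with $\sigma_v<\sigma_u$ carry less than half of it, since otherwise $u$ would have frozen earlier. This gives the second assertion. ∎

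**Lemma B.6 (Total Growth).** We have $\Psi(\bar z)-\Psi(0)\le5\epsilon W$.

*Proof.* We move from $0$ to $\bar z$ in three phases.

**Phase 1: reaching the initial flow.** Let $f=tf^0$ for $0\le t\le1$. Then $r(v)=f^0(v)\le\epsilon$. Since $\sigma_u\ell_u\le1$,

$$
\epsilon+f(u)\ge\epsilon+\frac{t\sigma_u\bar z(u)}2\ge\frac\epsilon2+\frac{t\sigma_u\ell_u}2\ge\frac{(\epsilon+t)\sigma_u\ell_u}2.
$$

By (5), $d\,r_{uv}\le\epsilon^2\sigma_u\ell_u$. So Lemma B.4(2) applies with $\kappa=2\epsilon^2/(\epsilon+t)$. The growth in this phase is at most

$$
\big(\epsilon+2\epsilon^2\ln(1+1/\epsilon)\big)W.
$$

**Phase 2: placing half of each type's mass.** Let $t^*$ be the largest value of $1/\sigma$ over all types and resources. For $1\le t\le t^*$, put

$$
f_{uv}=\min\left\{\bar z_{uv},\;f^0_{uv}+\bar z_{uv}\int_1^{\min\{t,1/\sigma_v\}}\min\{\sigma_u,1/s\}\,ds\right\}.
$$

Fix a type $u$, and let $t'=\min\{t,1/\sigma_u\}$. Each edge with $\sigma_v\le\sigma_u$ satisfies

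$$
f_{uv}\ge f^0_{uv}+(t'-1)\sigma_u\bar z_{uv}.
$$

Indeed, the integrand equals $\sigma_u$ on $[1,t']$, and the right side is at most $t'\sigma_u\bar z_{uv}\le\bar z_{uv}$. By Lemma B.5(2), it follows that $f(u)\ge t'\sigma_u\bar z(u)/2$. Hence

$$
\epsilon+f(u)\ge\tfrac12\min\{t\sigma_u,1\}\,\ell_u. \tag{11}
$$

Now fix a resource $v$. If $t>1/\sigma_v$, its edges no longer move. If $t<1/\sigma_v$, then $\sigma_v<1$, so $f^0(v)=\epsilon$. In this case the integrand is at least $\min\{\sigma_u,\sigma_v\}$ on $[1,t]$, and $tf^0_{uv}\le\bar z_{uv}$. Thus $f_{uv}\ge tf^0_{uv}$ for every $u$, and

$$
\epsilon+f(v)\ge(1+t)\epsilon. \tag{12}
$$

By (5), $d\,r_{uv}\le\epsilon^2\ell_u\min\{t\sigma_u,1\}/t$. By (11) and (12), Lemma B.4(1) applies with $\kappa=2\epsilon/(t(1+t))$. The growth in this phase is at most

$$
W\int_1^\infty\frac{2\epsilon}{t(1+t)}\,dt=(2\ln2)\,\epsilon W.
$$

The phase ends at a plan $f^1$ with $f^1(u)\ge\bar z(u)/2$ for every $u$.

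**Phase 3: placing the rest.** Let $f=(1-t)f^1+t\bar z$ for $0\le t\le1$. Then

$$
\epsilon+f(u)\ge(1+t)\ell_u/2,\qquad\epsilon+f(v)\ge\epsilon,\qquad d\,r_{uv}\le\epsilon^2\ell_u.
$$

Lemma B.4(1) applies with $\kappa=2\epsilon/(1+t)$, so the growth is again at most $(2\ln2)\,\epsilon W$.

The function $\epsilon\ln(1+1/\epsilon)$ is increasing. For $\epsilon\le1/6$, the three phases therefore contribute at most

$$
\big(1+\tfrac13\ln7+4\ln2\big)\epsilon W\le5\epsilon W.\qquad∎
$$

### B.4 Proof of the Completion Theorem

*Proof of Theorem 3.4.* Lemmas B.3 and B.6 give

$$
(1-\epsilon)Z_w(g+z)\le\Psi(\bar z)\le(1+5\epsilon)W.
$$

Apply (6) and let $\zeta\to0$. Since $(1-6\epsilon)(1+5\epsilon)\le1-\epsilon$, inequality (4) follows. ∎

### B.5 Proof of the Approximation Theorem

The next lemma transfers Theorem 3.4 to a local rule. We write $|g|$ for the sum of the entries of a vector $g$.

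**Lemma B.7 (Local Certificates).** Let $x^\circ$ be achievable, and let $0<\epsilon\le1/6$. Suppose that, for each type $u$, the selected set $S$ can be coupled with nonnegative random vectors $g,z$ supported on $S$ that always satisfy

$$
g_v\le x^\circ_{uv},\qquad |g|+|z|\le1,\qquad d\,z_v\le\epsilon^2(1-|g|+\epsilon).
$$

If the plan $\tilde x_{uv}=\mathbb E[g_v+z_v]$ is feasible, then $(1-6\epsilon)\tilde x$ is achievable on $G_S$.

*Proof.* The conditions are linear, so we may replace $g$ and $z$ by their conditional expectations given $(u,S)$. Consider the instance with types $(u,S)$ and compatible sets $S$. Its batches are independent, and its realized graph is $G_S$. The vectors $g,z$ define plans for this instance that satisfy (3). Their sum is feasible, since its resource loads are those of $\tilde x$.

Draw a matching achieving $x^\circ$, independently of the selected sets given the original types. Conditional on $(u,S)$, it matches the request to $v$ with probability $x^\circ_{uv}$. Keep this edge with probability $g_v/x^\circ_{uv}$. The result lies in $G_S$ and achieves $g$ in the new instance. Apply Theorem 3.4 and average over $S$. ∎

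*Proof of Theorem 3.2.* We may assume that the stated factors are positive.

**(a)** Take $x^\circ=x$ and $\epsilon=\sqrt{d/k}$, and set

$$
g_v=(x_{uv}-c_u)_+,\qquad z_v=c_u\mathbf 1[v\in S].
$$

Both vectors are supported on $S$. By (2), their sum has mean $(x_{uv})_v$ and total at most $1$. If $c_u=0$, then $z=0$. Otherwise $|S|=k$, so $z_v\le|z|/k\le(1-|g|)/k$. Lemma B.7 applies with $\tilde x=x$.

**(b)** Take $x^\circ=(1-1/e)x^H$, which is achievable by Proposition 2.2. Set $g_v=x^\circ_{uv}$. This vector is supported on $S$, because $c_u\le1/k$ and so every heavy edge is selected. Let $z_v=y_v$ on light edges and $z_v=0$ on heavy edges.

By (2), $|g|+|z|\le1$ and $z_v\le1/k$. Also $1-|g|\ge1/e$. Lemma B.7 therefore applies with $\epsilon=\sqrt{e/k}$ and $\tilde x=x-x^H/e$. Finally, $6\sqrt e<10$. ∎

## Appendix C: Proof of Theorem 3.6

We may assume that $\epsilon<1/7$, so $k\ge50$. Put $h=m/2$, so that $d/k\le\epsilon^2$ and $d/h\le\epsilon^3$. Fix a type $u$, write $x_v=x_{uv}$, and ignore resources with $x_v=0$. We build a certificate for Lemma B.7 from the rank-conditioning estimator of [8].

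**The estimator.** For the analysis, extend the simulations to an infinite sequence and place them at the points of a rate-one Poisson process. The times at which each resource $v$ is the partner form independent Poisson processes of rates $x_v$. Let $R_v$ be the first such time.

Let $T$ be the minimum of $h$ and the $(k+1)$-st smallest $R_v$. Missing order statistics are taken to be infinite. Define

$$
S_0=\{v:R_v<T\},\qquad y_v=\frac{x_v\mathbf 1[v\in S_0]}{1-e^{-x_vT}},\qquad Y=\sum_vy_v.
$$

The inequalities $1-e^{-a}\le a\le e^a-1$ give

$$
1/T\le y_v\le x_v+1/T\qquad\text{for }v\in S_0. \tag{13}
$$

Let $T_v$ be the minimum of $h$ and the $k$-th smallest time among the other resources. Then $v\in S_0$ exactly when $R_v<T_v$, and in that case $T=T_v$. So $y_v$ has conditional mean $x_v$ given the other processes. By (13),

$$
\operatorname{Var}(y_v)\le x_v\,\mathbb E[1/T_v]. \tag{14}
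$$

Distinct $y_a$ and $y_b$ are uncorrelated. To see this, condition on the remaining times, and let $T_{ab}$ be the minimum of $h$ and the $(k-1)$-st smallest of them. Both $a$ and $b$ lie in $S_0$ exactly when $R_a,R_b<T_{ab}$, and then $T=T_{ab}$. Hence $\mathbb E[y_ay_b]=x_ax_b$. These facts hold for every budget of at least $2$.

**The certificate.** Let $N$ be the number of simulations placed in $[0,h]$. If $N\le m$, the selected set contains $S_0$. Put

$$
\chi=\frac{\mathbf 1[N\le m]}{\max\{1,Y\}},\qquad z_v=\frac{\chi\,\mathbf 1[v\in S_0]}T,\qquad g_v=\chi y_v-z_v.
$$

Both vectors are supported on the selected set, and $|g|+|z|\le1$. By (13), $0\le g_v\le x_v$.

If $T<h$, then $|S_0|=k$ and $z_v\le(1-|g|)/k$. If $T=h$, then $z_v\le1/h$. In both cases $d\,z_v\le\epsilon^2(1-|g|+\epsilon)$. The resulting plan $\tilde x_{uv}=\mathbb E[\chi y_v]$ is at most $x$, so it is feasible.

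**The loss on one edge.** Fix $v$, and let $Q$ be the probability measure with density $y_v/x_v$. Then

$$
1-\tilde x_{uv}/x_v=\mathbb E_Q[1-\chi]\le Q(N>m)+\mathbb E_Q[(Y-1)_+]. \tag{15}
$$

Under $Q$, the other processes keep their law, including the process of simulations with no partner. Given them, the process of $v$ is conditioned on $R_v<T_v$. After its first point, it is again Poisson of rate $x_v$. So $N-1$ is stochastically dominated by a Poisson variable of mean $h$, and Chebyshev's inequality gives $Q(N>m)\le1/h$.

Under $Q$ we also have $Y=y_v+Y'$, where $Y'$ is the same estimator sum formed from the other resources with budget $k-1$. Its mean is at most $1-x_v$.

The $j$-th smallest of any collection of the times $R_a$ is at least the $j$-th point of the rate-one process. For $j\ge2$, the reciprocal of that point has mean $1/(j-1)$. Put $\delta=1/h+1/(k-2)$. Then $\mathbb E[1/T_v]\le\delta$. Applying (14) with budget $k-1$, and using that the summands are uncorrelated, gives $\operatorname{Var}(Y')\le\delta$. By (13),

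$$
\mathbb E_Q[(Y-1)_+]\le\mathbb E[1/T_v]+\mathbb E\big[(Y'-\mathbb EY')_+\big]\le\delta+\tfrac12\sqrt\delta.
$$

Since $k\ge50$ and $\epsilon<1/7$, we have $\delta\le1.2\,\epsilon^2$. The right side of (15) is therefore at most

$$
\epsilon^3+1.2\,\epsilon^2+0.55\,\epsilon\le\epsilon.
$$

Thus $\tilde x\ge(1-\epsilon)x$. By Lemma B.7 with $x^\circ=x$, the plan $(1-6\epsilon)\tilde x$ is achievable on $G_S$. It dominates $(1-7\epsilon)x$, and discarding matched edges with suitable probabilities completes the proof. ∎
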